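\documentclass[11pt]{article}
\usepackage{mathrsfs,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cM}{c_{\mathsf M}}
\newcommand{\pen}{\mathrm{pen}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Minimax online learning of functional linear models\\ from as few as two noisy points per curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze online stochastic gradient descent for the functional linear model when each curve is seen only through $2m$ noisy values at random points, $1\le m\le\infty$. The capacity dependent prediction bound of Guo, Guo and Shi needs complete curves and saturates. We first extend it to every $m$. We then show that a restarted and averaged form of the recursion attains, in one pass and at every time, a rate free of saturation and of logarithms, and we give matching minimax lower bounds. Under the original assumptions alone, two points per curve give the rate $t^{-2r/(2r+1)}$ for every regularity $r\ge1/2$. In this range the step-size can also be chosen from the stream, at a cost of at most a logarithmic factor. Optimal rates for the estimation problem are obtained as well.
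\end{abstract}

\section{Introduction}

The subject of this paper is the model
\begin{equation}\label{model}
Y=\langle\beta^*,X\rangle_2+\varepsilon ,
\end{equation}
where $\langle\cdot,\cdot\rangle_2$ is the inner product of $L^2(\mathcal T)$ and $\mathcal T=[0,1]^d$. The curve $X$ is a centered measurable random function with continuous covariance function $C$. The slope $\beta^*\in L^2(\mathcal T)$ and $C$ are unknown, and the noise $\varepsilon$ is centered with variance at most $\sigma^2$. Let $K$ be a continuous reproducing kernel with Hilbert space $\HK$, and let $L_K,L_C$ be the integral operators of $K,C$. The \emph{prediction problem} is to make the excess generalization error
\[
\E(\beta)=\bE\langle\beta-\beta^*,X\rangle_2^2=\|L_C^{1/2}(\beta-\beta^*)\|_2^2
\]
small. The \emph{estimation problem} concerns $\|\beta-\beta^*\|_K^2$. We work in the \emph{online} setting: independent observations arrive without end, each is read once, and an estimator is required at every time $t$.

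Guo, Guo and Shi \cite{GGS} studied stochastic gradient descent in $\HK$ in this setting. For a regularity index $r>0$ and a capacity index $0<s\le1$, their main theorem \cite[Theorem 1]{GGS} states that the step-sizes $\eta_0t^{-\theta}$ give
\begin{equation}\label{old}
\bE\,\E(\beta_{t+1})=O(t^{-\theta}),\qquad \theta=\frac{\min\{2r,2-s\}}{1+\min\{2r,2-s\}},
\end{equation}
with an additional factor $\log t$ if $s=1$. This result requires every curve to be known completely and without error. Its exponent stays below $2/3$ however regular the slope is, and its step-sizes depend on $r$ and $s$. We address these three limitations together.

In our setting an observation consists of $Y$ and the $2m$ pairs
\[
(U_l,Z_l),\qquad Z_l=X(U_l)+\zeta_l,\qquad l=1,\dots,2m .
\]
The $U_l$ are uniform on $\mathcal T$, the $\zeta_l$ are centered with variance at most $\tau^2$, and $X,\varepsilon,U_1,\zeta_1,\dots$ are independent. The two halves of the measurements define two elements of $\HK$,
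\[
a=\frac1m\sum_{l=1}^{m}Z_lK(U_l,\cdot),\qquad b=\frac1m\sum_{l=m+1}^{2m}Z_lK(U_l,\cdot).
\]
Complete observation is included as the case $m=\infty$, with $a=b=L_KX$ and $1/m=0$. Given independent copies $(a_k,b_k,y_k)$ of $(a,b,Y)$ and positive operators $G_k$ on $\HK$, we iterate
\begin{equation}\label{sgd}
\beta_1=0,\qquad \beta_{k+1}=\beta_k-\big(\langle\beta_k,a_k\rangle_K-y_k\big)G_kb_k .
\end{equation}
For $m=\infty$ and $G_k=\eta_kI$ this is the algorithm of \cite{GGS}. The use of two independent measurements to obtain an unbiased gradient is taken from \cite{CSS,HKo}.

Rescaling $K$ and $X$ only changes constants, so we assume $K(u,u)\le1$ and $C(u,u)\le1$. The condition $\|X\|_2=1$ of \cite{GGS} is not needed. Let $\iota:\HK\to L^2(\mathcal T)$ be the inclusion, let $J=L_C^{1/2}\iota$, and put
\[
A=J^*J=L_KL_C,\quad B=\iota^*\iota=L_K\quad\text{on }\HK,\qquad \mathscr L_K=JJ^*=L_C^{1/2}L_KL_C^{1/2}\quad\text{on }L^2(\mathcal T).
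\]
Then $\langle f,Af\rangle_K=\bE\langle f,X\rangle_2^2$ and $\langle f,Bf\rangle_K=\|f\|_2^2$. Moreover $0\preceq A\preceq B\preceq I$, $\Tr B\le1$ and $\Tr L_C\le1$. The operators $A$ and $B$ need not commute.

Section \ref{s:main} states the results and Section \ref{s:disc} relates them to earlier work. Section \ref{s:dec} gives the error decomposition. The upper bounds are proved in Sections \ref{s:pred} and \ref{s:est}, and the lower bounds in Section \ref{s:low}.

\section{Main Results}\label{s:main}

Fix constants $R>0$, $Q\ge1$ and $\cM\ge1$.

\begin{assumption}[Regularity Condition]\label{a1}
$L_C^{1/2}\beta^*=\mathscr L_K^rg^*$ with $r>0$ and $\|g^*\|_2\le R$.
\end{assumption}
\begin{assumption}[Capacity Condition]\label{a2}
$\Tr(A(A+\lambda)^{-1})\le Q\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1$.
\end{assumption}
\begin{assumption}[Moment Condition]\label{a3}
$\bE\langle X,f\rangle_2^4\le \cM(\bE\langle X,f\rangle_2^2)^2$ for all $f\in L^2(\mathcal T)$.
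\end{assumption}

Assumptions \ref{a1} and \ref{a3} are those of \cite{GGS}. Assumption \ref{a2} follows from their condition $\Tr(\mathscr L_K^s)\le Q$. The next assumption \emph{always holds with $p=q=1$}, where $A^0=I$. It therefore restricts nothing, and serves to give faster rates when $K$ is well matched to $C$.

\begin{assumption}[Alignment Indices]\label{a4}
$\Tr(B(A+\lambda)^{-1})\le Q\lambda^{-p}$ for all $\lambda>0$, and $B\preceq QA^{1-q}$, where $0<p,q\le1$.
\end{assumption}

We write $v=1+\tau^2$ and $\gamma=\max\{2r,q\}$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $r,s,p,q,R,Q,\cM,\sigma,\tau$ and on the fixed parameters of the statement at hand. They never depend on $t$ or $m$.

\subsection{Rates for the Prediction Error}

The first theorem keeps the last iterate and the polynomial step-sizes of \cite{GGS}.

\begin{thm}\label{t:last}
Suppose Assumptions \ref{a1}--\ref{a4} hold and let $\rho=\min\{2r,2-p\}$. Choose $0<\theta<1$ with $\theta/(1-\theta)\ge\max\{\rho,q\}$, and with $\theta>1/2$ if $p=1$. If $\eta_0>0$ is below a constant independent of $t$ and $m$, then \eqref{sgd} with $G_k=\eta_0k^{-\theta}I$ satisfies
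\[
\bE\,\E(\beta_{t+1})\lesssim t^{-\rho(1-\theta)}\qquad\text{for all }t\ge1,\ 1\le m\le\infty .
\]
For $m=\infty$ the same holds with $(p,q)=(s,0)$, without Assumption \ref{a4}.
\end{thm}

If $p<1$ and $q\le2r$, the choice $\theta=\rho/(1+\rho)$ gives \eqref{old} with $p$ in place of $s$, already from two points per curve. To remove the saturation we restart and average. Define
\begin{equation}\label{HD}
H(\lambda)=\lambda^{-2r}+\frac{\lambda^{-q}}m,\qquad D(\lambda)=\lambda^{-s}+\frac{\lambda^{-p}}m ,
\end{equation}
and let $\Lambda(t)$ be the solution $\lambda$ of $H(\lambda)D(\lambda)=t$. Note that $\Lambda(t)\le1$ for $t\ge4$. The product $HD$ is a sum of four decreasing powers of $\lambda$, so
\begin{equation}\label{rate}
\Lambda(t)^{2r}\asymp t^{-\frac{2r}{2r+s}}+(mt)^{-\frac{2r}{2r+p}}+(mt)^{-\frac{2r}{q+s}}+(m^2t)^{-\frac{2r}{q+p}} .
\end{equation}
For $t\ge1$ and $2r\ge q$ the last two terms can be dropped.

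\medskip\noindent\textbf{Algorithm A.} Fix an even integer $n_0\ge2^{13}Q\cM^2v^2$ and put $\eta_0=4/n_0$. The stream is cut into consecutive epochs, labeled $n=n_0,2n_0,4n_0,\dots$. In epoch $n$ let $\lambda=\Lambda(\eta_0n)$.
\begin{enumerate}
\item Put $N=0$ if $\eta_0n\lambda^\gamma\ge1$, and $N=\lceil D(\lambda)\rceil$ otherwise. Read $N$ pilot observations, call their vectors $b$ by the names $b_1',\dots,b_N'$, and set
\begin{equation}\label{G}
G=\Big(n\lambda I+\mathbf 1_{\{\gamma<1\}}\,n\lambda^\gamma B+\sum_{i=1}^Nb_i'\otimes b_i'\Big)^{-1}.
\end{equation}
\item Run \eqref{sgd} from zero on the next $n$ observations with $G_k=G$, and form the tail average $\bar\beta=\frac2n\sum_{k=n/2+1}^{n}\beta_{k+1}$.
\item Return $\bar\beta$, unless $N>0$ and $\lambda\|\bar\beta\|_K^2>1$, in which case return $0$.
\end{enumerate}
The estimator $\hat\beta_{t+1}$ is the output of the last epoch completed by time $t$, or $0$ if there is none.

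\medskip
Since $\eta_0n\ge\lambda^{-2r-s}$, a pilot is used only if $\gamma=q>2r+s$. For $r\ge1/2$, the operator $G$ is just the scalar step-size $(n\lambda)^{-1}$. The same is true for $p=q=1$ whenever $2r+s\ge1$ or $m^2\le\eta_0n$. The following is our main result.

\begin{thm}\label{t:main}
Under Assumptions \ref{a1}--\ref{a4}, Algorithm A satisfies
\[
\bE\,\E(\hat\beta_{t+1})\lesssim\Lambda(t)^{2r}\qquad\text{for all }t\ge1,\ 1\le m\le\infty .
\]
In particular, under Assumptions \ref{a1}--\ref{a3} alone, the choice $p=q=1$ gives
\begin{equation}\label{rate1}
\bE\,\E(\hat\beta_{t+1})\lesssim t^{-\frac{2r}{2r+s}}+(mt)^{-\frac{2r}{2r+1}}+(mt)^{-\frac{2r}{1+s}}+(m^2t)^{-r}.
\end{equation}
\end{thm}

For $r\ge1/2$, none of the indices or constants in the assumptions has to be known.

\medskip\noindent\textbf{Algorithm B.} Epoch $n=2^j$, $j=8,9,\dots$, has $2n$ observations.
\begin{enumerate}
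\item On the first $n$, run \eqref{sgd} in parallel with $G_k=(2^i/n)I$, $i=0,\dots,j$. Let $\bar\beta^{(i)}$ be the tail averages. The candidates are these functions and $0$.
\item Form $32j$ blocks of size $\lfloor n/(32j)\rfloor$ from the other $n$. For each pair of candidates, let $\hat T(\beta,\beta')$ be the median of the block means of $(\langle\beta+\beta',a\rangle_K-2Y)\langle\beta-\beta',b\rangle_K$. Put
\[
d_-=\frac{\|\beta-\beta'\|_2}{\sqrt m},\qquad d_+=1+\frac{\|\beta+\beta'\|_2}{\sqrt m},\qquad \pen(\beta,\beta')=\frac{j}{\sqrt n}d_+d_-+\frac{j^3}{n}(d_++d_-)^2 .
\]
\item Start with $\beta=0$. For $i=0,\dots,j$ in this order, replace $\beta$ by $\beta'=\bar\beta^{(i)}$ if $\|\beta'\|_K\le n$ and $\hat T(\beta,\beta')>\pen(\beta,\beta')$. Return the final $\beta$.
\end{enumerate}
The estimator $\hat\beta_{t+1}$ is defined from the epochs as before.

\begin{thm}\label{t:adapt}
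Suppose Assumptions \ref{a1}--\ref{a4} hold with $r\ge1/2$. For all $t\ge1$ and $1\le m\le\infty$, Algorithm B satisfies
\[
\bE\,\E(\hat\beta_{t+1})\lesssim\begin{cases}\Lambda(t)^{2r},& q<p\ \text{ or }\ m=\infty,\\ \Lambda\big(t/\log^3(t+1)\big)^{2r},&q=p.\end{cases}
\]
\end{thm}

\subsection{Rates for the Estimation Error}

\begin{assumption}[Regularity Condition in $\HK$]\label{a5}
$\beta^*=A^{r-1/2}w^*$ with $r>1/2$ and $\|w^*\|_K\le R$.
\end{assumption}

This is \cite[Assumption 4]{GGS} with index $r-1/2$. By the polar decomposition of $J$, it implies Assumption \ref{a1}.

\begin{thm}\label{t:est}
Under Assumptions \ref{a2}--\ref{a5}, Algorithm A satisfies, for all $t\ge1$ and $1\le m\le\infty$,
\[
\bE\|\hat\beta_{t+1}-\beta^*\|_K^2\lesssim\Lambda(t)^{2r-1}\asymp t^{-\frac{2r-1}{2r+s}}+(mt)^{-\frac{2r-1}{2r+p}} .
\]
\end{thm}

\subsection{Optimality}

Let $\phi_j(u)=\sqrt2\cos(\pi ju_1)$. For $\alpha>1$ let $K_\alpha(u,u')=\sum_{j\ge1}\kappa_j\phi_j(u)\phi_j(u')$, where $\kappa_j=\kappa_1j^{-\alpha}$ and $2\sum_j\kappa_j=1$.

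\begin{thm}\label{t:low}
Let $r,R,\sigma,\tau>0$, $\cM\ge3$ and $K=K_\alpha$. Suppose that either
\begin{itemize}
\item[(a)] $p=q=1$, $0<s<1/2$ and $1<\alpha\le1/s-1$; or
\item[(b)] $0<2s<p<1$, $p-s\le q\le p$ and $\alpha=1+(1-p)/s$.
\end{itemize}
Let $Q$ exceed a constant depending on $s,p,q,\alpha$. Then for all $t\ge4$, $1\le m\le\infty$, and every estimator $\hat\beta$ based on $t$ observations, some model satisfying Assumptions \ref{a1}--\ref{a4} has $\bE\,\E(\hat\beta)\gtrsim\Lambda(t)^{2r}$. If $r>1/2$, some model satisfying Assumptions \ref{a2}--\ref{a5} has $\bE\|\hat\beta-\beta^*\|_K^2\gtrsim\Lambda(t)^{2r-1}$.
\end{thm}

\section{Comparisons and Discussions}\label{s:disc}

\begin{remark}\label{r:half}
The capacity condition always holds with $s=1/2$. Indeed, $\Tr(\mathscr L_K^{1/2})$ is the trace norm of $L_K^{1/2}L_C^{1/2}$, which is at most $(\Tr L_K\,\Tr L_C)^{1/2}\le1$. So case (a) of Theorem \ref{t:low} omits only one endpoint of the meaningful range of $s$. It also follows that \cite[Theorem 3]{GGS} always applies with $s=1/2$. This supplies the capacity independent estimation rate asked for in \cite[Remark 1]{GGS} and in \cite{MG}.
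\end{remark}

With this remark, the case $m=\infty$ of Theorem \ref{t:last} recovers the rate \eqref{old}, without the logarithm. Under the same assumptions, \eqref{rate1} compares with \eqref{old} as follows.
\begin{itemize}
\item For complete curves the exponent is $2r/(2r+\min\{s,1/2\})$. It exceeds $\theta$ for every $r$ and $s$.
\item For two noisy points per curve and $r\ge1/2$ the exponent is $2r/(2r+1)$. It is never below $\theta$, exceeds $\theta$ when $2r>2-s$, and tends to $1$ as $r\to\infty$.
\item For bounded $m$ and $r<1/2$ the exponent is $r$, which is below $\theta$. By Theorem \ref{t:low} no estimator avoids this loss on our class.
\end{itemize}

Online algorithms for functional linear models are also studied in \cite{CTFG,MG,Xie,JLS}, with the theory developed for complete curves. In that case \eqref{model} is a least squares problem in a Hilbert space. For $2r+s\ge1$ the rate $t^{-2r/(2r+s)}$ is known in that setting, through averaging \cite{DB}, tail averaging \cite{MNR}, or horizon dependent schedules \cite{Li}. Momentum \cite{ZLCF} and multiple passes \cite{PRB} enlarge this range. We claim no novelty for these rates. Our contribution is the treatment of all $m$, down to two points per curve, where we know of no earlier optimal online algorithm.

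The closest work on discretely observed curves is by Yan and Yao \cite{YY1}. Their batch ridge estimator solves a linear system in all the measurements and attains a minimax rate with two regimes. Suppose for instance that $K$ and $C$ share eigenfunctions and have eigenvalues of order $j^{-\alpha}$ and $j^{-\alpha'}$. Then
\[
s=\frac1{\alpha+\alpha'},\qquad q=\frac{\alpha'}{\alpha+\alpha'},\qquad p=q+s ,
\]
and \eqref{rate} with $r=1/2$ is exactly their rate for $\beta^*\in\HK$. Their theory goes beyond this example and admits misspecified slopes. A principal component estimator with the same rates is given in \cite{YY2}, which also describes adaptive procedures of Cai and Li for known eigenfunctions. Thus the first two terms of \eqref{rate} are known from batch learning. Theorem \ref{t:main} attains them in a single pass, at every time, for arbitrarily large $r$. In the example, Theorem \ref{t:adapt} does so for $r\ge1/2$ with no tuning and no logarithm, and it uses the eigenfunctions of $C$ nowhere. The last two terms of \eqref{rate} matter only when $2r<q$. The proof of Theorem \ref{t:low} traces them to the fact that $C$ is unknown.

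Several tools are borrowed. Splitting the iterate into its mean and a martingale part, and bounding the noise level by induction, follows \cite{CTFG,GGS}. Preconditioning by a change of kernel appears in \cite{MR}, and by a subsample in \cite{RCR}. The exchangeability argument in the appendix is as in \cite{MoR}. Algorithm B uses median-of-means comparisons, as in \cite{LM}, arranged in the order of Lepski's method.

Some cases are not settled here. Adaptation for $r<1/2$ is not treated, and the logarithm in Theorem \ref{t:adapt} is not claimed to be sharp. The lower bounds use Gaussian curves. For the last two terms of \eqref{rate} they use slopes whose $L^2$ norm grows with $t$, which Assumption \ref{a1} permits.

\section{Error Decomposition}\label{s:dec}

For $\beta\in\HK$ put
\[
\G(\beta)=(\langle\beta,a\rangle_K-Y)\,b,\qquad V(\beta)=\sigma^2+\E(\beta)+\frac vm\|\beta\|_2^2,\qquad \Sigma=A+\frac vmB .
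\]

\begin{lem}\label{l:noise}
Under Assumption \ref{a3}, for every $\beta\in\HK$,
\[
\bE\,\G(\beta)=L_KL_C(\beta-\beta^*),\qquad \bE[\G(\beta)\otimes\G(\beta)]\preceq\cM V(\beta)\Sigma .
\]
Moreover $\bE[(b-L_KX)\otimes(b-L_KX)]\preceq\frac vmB$ and $\bE[b\otimes b]\preceq\Sigma$.
\end{lem}

\begin{proof}
Given $X$, the variables $a,b,\varepsilon$ are independent. For $f\in\HK$, both $\langle f,a\rangle_K$ and $\langle f,b\rangle_K$ have conditional mean $\langle f,X\rangle_2$ and conditional variance at most $\varsigma_f=\frac1m\int f^2(X^2+\tau^2)$. Since $\bE\varsigma_f\le\frac vm\|f\|_2^2$, all claims but the second follow.

As $C$ is continuous, the averages of $X$ over shrinking neighborhoods of $u$ tend to $X(u)$ in mean square. Assumption \ref{a3} and Fatou's lemma give $\bE X(u)^4\le\cM$. By Minkowski's inequality, $(\bE\varsigma_f^2)^{1/2}\le\sqrt{\cM}\frac vm\|f\|_2^2$. Conditioning on $X$ and using the Cauchy--Schwarz inequality, we get
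\[
\bE\langle f,\G(\beta)\rangle_K^2\le\bE\Big[\big(\sigma^2+\langle\beta-\beta^*,X\rangle_2^2+\varsigma_\beta\big)\big(\langle f,X\rangle_2^2+\varsigma_f\big)\Big]\le\cM V(\beta)\langle f,\Sigma f\rangle_K .\qedhere
\]
\end{proof}

For finite $m$ the noise level $V(\beta)$ involves $\|\beta\|_2$, a norm that $\E$ does not control, and the noise acts in directions where $A$ hardly contracts. The next proposition gives a condition under which this feedback is harmless.

Let $G_k=\eta_kG$, where $G$ is a deterministic bounded positive operator with bounded inverse. For an operator $T$ write $\tilde T=G^{1/2}TG^{1/2}$. Put
\[
f_k=\bE\beta_k,\quad \delta_k=G^{-1/2}(\beta_k-f_k),\quad \Pi_{k,t}=\prod_{i=k+1}^t(I-\eta_i\tilde A),\quad \bar V_n=\max_{k\le n}V(f_k).
\]
By Lemma \ref{l:noise},
\begin{equation}\label{dec}
f_{k+1}=f_k-\eta_kGL_KL_C(f_k-\beta^*),\qquad \delta_{t+1}=\sum_{k=1}^t\eta_k\Pi_{k,t}\B_k .
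\end{equation}
Here $\B_k=G^{1/2}\big(L_KL_C(\beta_k-\beta^*)-\G_k(\beta_k)\big)$ are martingale differences, and $\G_k$ is $\G$ evaluated at the $k$th observation.

\begin{prop}\label{p:stab}
Suppose Assumption \ref{a3} holds and
\begin{equation}\label{stab}
\Gamma_t:=\sum_{k=1}^t\eta_k^2\,\Tr(\tilde\Sigma\Pi_{k,t}\tilde\Sigma\Pi_{k,t})\le\frac1{2\cM}\qquad\text{for all }t<n .
\end{equation}
Then $\bE[\B_k\otimes\B_k]\preceq2\cM\bar V_n\tilde\Sigma$ for all $k\le n$.
\end{prop}

\begin{proof}
Lemma \ref{l:noise} gives $\bE[\B_k\otimes\B_k]\preceq\cM\bE V(\beta_k)\tilde\Sigma$. Since $V$ is quadratic and the terms of \eqref{dec} are uncorrelated,
\[
\bE V(\beta_{t+1})=V(f_{t+1})+\bE\langle\delta_{t+1},\tilde\Sigma\delta_{t+1}\rangle_K\le\bar V_n+\cM\Gamma_t\max_{k\le t}\bE V(\beta_k)\qquad(t<n).
\]
By induction, $\bE V(\beta_k)\le2\bar V_n$ for $k\le n$.
\end{proof}

For scalar step-sizes the mean is explicit. Let $G=I$, $\eta_k\le1$ and $S=\sum_{k\le t}\eta_k$. Take a singular value decomposition $J\psi_i=\sqrt{\mu_i}\,\psi_i'$ with $0<\mu_i\le1$, and put $g_i=\langle g^*,\psi'_i\rangle_2$. Under Assumption \ref{a1},
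\begin{equation}\label{mean}
f_{t+1}=\sum_i\pi_i\mu_i^{r-1/2}g_i\psi_i,\qquad 1-e^{-S\mu_i}\le\pi_i:=1-\prod_{k\le t}(1-\eta_k\mu_i)\le\min\{1,S\mu_i\}.
\end{equation}
Using $B\preceq QA^{1-q}$ for the second bound, we obtain
\begin{equation}\label{bias}
\begin{gathered}
\E(f_{t+1})=\sum_i(1-\pi_i)^2\mu_i^{2r}g_i^2\lesssim\min\{1,S^{-2r}\},\\
\|f_{t+1}\|_2^2\le Q\sum_i\pi_i^2\mu_i^{2r-q}g_i^2\le QR^2S^{\gamma-2r}.
\end{gathered}
\end{equation}

\section{Bounding the Excess Generalization Error}\label{s:pred}

\subsection{Tail Averages with a General Step Operator}

Put $c_*=1/(8\cM)$ and $\eta_*=c_*^2/(32Qv^2)$, so that $\eta_0\le\eta_*$ in Algorithm A. Write $\|f\|_\lambda^2=\langle f,(A+\lambda)f\rangle_K$, and abbreviate $H=H(\lambda)$, $D=D(\lambda)$. For $\lambda\le1$ we will often use $H\ge\lambda^{-2r}\ge1$, $H\ge\lambda^{-\gamma}/m$ and $D\ge1$.

\begin{prop}\label{p:avg}
Suppose Assumptions \ref{a2}--\ref{a4} hold. Let $n$ be even, $0<\lambda\le1$ and $HD\le\eta_*n$. Run \eqref{sgd} with $G_k=G$, where
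\begin{equation}\label{Gcond}
G^{-1}\succeq n\lambda I,\qquad G^{-1}\succeq n\lambda^\gamma B,\qquad \Tr(GA)\le c_* .
\end{equation}
Then the tail average $\bar\beta$ and its mean $\bar f$ satisfy $\bE\|\bar\beta-\bar f\|_\lambda^2\le32\cM Qv\,\bar V_nD/n$.
\end{prop}

\begin{proof}
Let $W=I-\tilde A$ and $F=\tilde A+I/n$. Then $0\preceq W\preceq I$, $\|\tilde B\|\le(n\lambda^\gamma)^{-1}$, and
\begin{equation}\label{res}
\sum_{i=0}^{n-1}W^i\preceq2F^{-1},\qquad G^{1/2}F^{-1}G^{1/2}=(A+G^{-1}/n)^{-1}\preceq(A+\lambda)^{-1}.
\end{equation}
The quantity $\Tr(\tilde\Sigma W^i\tilde\Sigma W^i)$ is the squared Hilbert--Schmidt norm of $W^{i/2}(\tilde A+\frac vm\tilde B)W^{i/2}$. Hence, for $t<n$,
\begin{align*}
\Gamma_t&\le2\sum_{i=0}^{n-1}\Tr(\tilde A^2W^{2i})+\frac{2v^2}{m^2}\|\tilde B\|\sum_{i=0}^{n-1}\Tr(\tilde BW^{2i})\\
&\le2\Tr\tilde A+4Qv^2\frac{\lambda^{-\gamma-p}}{nm^2}\le2c_*+4Qv^2\frac{HD}n\le3c_* .
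\end{align*}
So Proposition \ref{p:stab} applies. By \eqref{dec}, $G^{-1/2}(\bar\beta-\bar f)=\sum_{k\le n}M_k\B_k$, where $M_k$ is $2/n$ times a sum of distinct powers $W^i$ with $i<n$. Thus $M_k$ commutes with $F$ and $0\preceq M_k\preceq\frac4nF^{-1}$. Since $G^{1/2}(A+\lambda)G^{1/2}\preceq F$,
\[
\bE\|\bar\beta-\bar f\|_\lambda^2\le2\cM\bar V_n\sum_{k\le n}\Tr(\tilde\Sigma M_k^2F)\le\frac{32\cM\bar V_n}n\Tr(\tilde\Sigma F^{-1}).
\]
By \eqref{res}, the last trace is at most $\Tr(\Sigma(A+\lambda)^{-1})\le QvD$.
\end{proof}

We record a special case. Let $r\ge1/2$, $\lambda\le1$, $HD\le\eta_*n$ and $G=(n\lambda)^{-1}I$. Then $(n\lambda)^{-1}\le H/n\le\eta_*$, so \eqref{Gcond} holds, and $\bar V_n\lesssim1$ by \eqref{bias}. Each iterate in the tail average has $S\ge1/(2\lambda)$. Therefore \eqref{mean}, \eqref{bias} and Proposition \ref{p:avg} give
\begin{equation}\label{scalar}
\bE\|\bar\beta-\bar f\|_\lambda^2\lesssim D/n\le\lambda^{2r},\qquad \E(\bar f)\lesssim\lambda^{2r},\qquad\|\bar f\|_K\le R .
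\end{equation}

\subsection{The Three Online Algorithms}

Let $\eta_k=\eta_0k^{-\theta}$ with $\eta_0\le1$ and $0<\theta<1$, and let $S_{k,t}=\sum_{i=k+1}^t\eta_i$. We use the following cases of \cite[Lemma 12]{GGS}. For $\nu>0$,
\begin{equation}\label{sum}
\sum_{k=1}^t\frac{\eta_k^2}{(1+S_{k,t})^\nu}\le c(\nu,\theta)\,\eta_0^{2-\nu}\begin{cases}t^{(1-\theta)(2-\nu)-1}\log(t+1),&\nu\le1,\ \theta\le\frac12,\\ t^{-\min\{\theta,\nu(1-\theta)\}},&\nu>1,\text{ or }\nu=1\text{ and }\theta>\frac12 .\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:last}]
Take $G=I$. As $\Sigma\preceq(1+v)B$, we have $\Tr(\Sigma(A+x)^{-1})\lesssim x^{-p}$ and $\Sigma\preceq(1+v)QA^{1-q}$. For $m=\infty$ we have $\Sigma=A$, so both bounds hold with $(p,q)=(s,0)$; in that case $V$ has no $L^2$ term. For $0\le z\le1$ and $x=(1+S_{k,t})^{-1}$,
\begin{equation}\label{tr}
\Tr(A^z\Pi_{k,t}^2\Sigma)\le\sup_{0\le\mu\le1}\mu^z(\mu+x)e^{-2\mu S_{k,t}}\cdot\Tr(\Sigma(A+x)^{-1})\lesssim(1+S_{k,t})^{p-1-z}.
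\end{equation}
Taking $z=1-q$ gives $\Gamma_t\lesssim\sum_k\eta_k^2(1+S_{k,t})^{-\nu}$ with $\nu=2-p-q$, and the constant does not depend on $\eta_0$. If $\theta>1/2$, the sum is $O(\eta_0^2)$. If $\theta\le1/2$, then $p<1$, $\nu>0$ and $(1-\theta)(p+q)\le(p+q)/(1+q)<1$. In that case \eqref{sum} bounds the sum by $O(\eta_0^{p+q})$, uniformly in $t$. So \eqref{stab} holds for all $t$ when $\eta_0$ is small.

By \eqref{bias}, $\bar V_t\lesssim t^{(1-\theta)(\gamma-2r)}$. Proposition \ref{p:stab}, \eqref{tr} with $z=1$, and \eqref{sum} with $\nu=2-p$ now yield
\[
\bE\,\E(\beta_{t+1})=\E(f_{t+1})+\bE\langle\delta_{t+1},A\delta_{t+1}\rangle_K\lesssim t^{-2r(1-\theta)}+t^{(1-\theta)(\gamma-2r)-\min\{\theta,(2-p)(1-\theta)\}} .
\]
The minimum is at least $(1-\theta)\max\{\rho,q\}=(1-\theta)(\rho+\gamma-2r)$, and $2r\ge\rho$. The theorem follows.
\end{proof}

In Algorithms A and B, epoch $n$ uses at most $2n$ observations. If it is the last one completed at time $t$, then $n\le t<8n$, and $\Lambda(\eta_0n)\asymp\Lambda(t)$ by \eqref{rate}. Before the first epoch ends, $t$ is bounded and $\E(0)\le R^2$. It therefore suffices to bound the error of a single epoch.

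\begin{proof}[Proof of Theorem \ref{t:main}]
Here $HD=\eta_0n$, and we show that the output has expected error $O(\lambda^{2r})$. For $r\ge1/2$ this is \eqref{scalar}, so let $r<1/2$.

The operator \eqref{G} satisfies the first two conditions in \eqref{Gcond}; for $\gamma=1$ use $B\preceq I$. Let $\Omega$ be the event that it satisfies the third. If $N=0$, then $\Omega$ is certain, because
\[
\Tr(GA)=\Tr(L_C\,\iota G\iota^*)\le\|\iota G\iota^*\|=\|\tilde B\|\le(n\lambda^\gamma)^{-1}\le\eta_0 .
\]
If $N>0$, then $\bP(\Omega^c)\lesssim\lambda^2$ by Lemma \ref{l:pilot} in the appendix. Step 3 then guarantees an error of at most $2R^2+2/\lambda$, so $\Omega^c$ contributes $O(\lambda)=O(\lambda^{2r})$.

Condition on a pilot sample in $\Omega$, and write $|f|=\|G^{-1/2}f\|_K$. In this norm $\E/2$ is convex with a $1$-Lipschitz gradient, and the means $f_k$ perform gradient descent on it with unit step. Hence, for every $w\in\HK$,
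\[
\E(f_{k+1})\le\E(f_k)-|f_{k+1}-f_k|^2\le\E(w)+|f_k-w|^2-|f_{k+1}-w|^2 .
\]
Put $\Phi=\E(w)+|w|^2/n$. Summation gives $k\E(f_{k+1})+|f_{k+1}-w|^2\le n\Phi$ for $k\le n$, and so $|f_{k+1}|^2\le4n\Phi$. With \eqref{Gcond} this implies
\[
\E(\bar f)\le2\Phi,\qquad\lambda\|\bar f\|_K^2\le4\Phi,\qquad \bar V_n\le\sigma^2+R^2+\frac{4v}m\lambda^{-\gamma}\Phi\lesssim1+H\Phi .
\]
The error of the output is at most $\E(\bar\beta)+R^2\lambda\|\bar\beta\|_K^2$. By Proposition \ref{p:avg}, its conditional expectation is at most a constant times
\[
\Phi+(1+H\Phi)D/n\le2\Phi+\lambda^{2r}.
\]

Finally choose $w=\sum_{\mu_i\ge\lambda}\mu_i^{r-1/2}g_i\psi_i$. Each of $\E(w)$, $\lambda\|w\|_K^2$ and $\lambda^\gamma\|w\|_2^2$ is at most $QR^2\lambda^{2r}$. Also $\langle w,Aw\rangle_K\le R^2$, so $\langle w,\Sigma w\rangle_K\lesssim\lambda^{2r}H$. Averaging over the pilot by Lemma \ref{l:noise}, and using $N\le2D$, we get
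\[
\bE\Phi\le3QR^2\lambda^{2r}+\frac Nn\langle w,\Sigma w\rangle_K\lesssim\lambda^{2r}\Big(1+\frac{HD}n\Big)\lesssim\lambda^{2r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:adapt}]
The output has $\HK$ norm at most $n$, so its error is $O(n^2)$ and we may assume that $n$ is large. All $o(1)$ terms below are uniform in $m$.

\emph{The comparisons.} Condition on the candidates, and for a pair put $e^2=\E(\beta)+\E(\beta')$. The variable averaged in step 2 is $2\langle\G(\frac{\beta+\beta'}2),\beta-\beta'\rangle_K$. By Lemma \ref{l:noise}, its mean is $\E(\beta)-\E(\beta')$ and its standard deviation is $O((d_++e)(d_-+e))$. A block mean is off by more than twice its standard deviation with probability at most $1/4$. By Hoeffding's inequality, the median is off by that much with probability at most $\exp(-4j)$. So, outside an event of probability $O(n^{-3})$, all pairs satisfy
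\begin{equation}\label{mom}
|\hat T-\E(\beta)+\E(\beta')|\le\frac j{\sqrt n}(d_++e)(d_-+e)\le\pen+e^2/j .
\end{equation}
The exceptional event contributes $O(1/n)$ to the expected error, and we now assume \eqref{mom}. A replacement in step 3 multiplies the error by at most $\frac{j+1}{j-1}$. Any run of replacements thus multiplies it by at most $(\frac{j+1}{j-1})^{j+1}\le10$. In particular the output has error at most $10R^2$.

\emph{A good candidate.} Put $n'=\eta_*n$ if $q<p$ or $m=\infty$, and $n'=n/j^3$ otherwise. Let $i_*$ be the largest integer for which $\lambda=2^{-i_*}$ satisfies $HD\le n'$. Then $\lambda\asymp\Lambda(n')$, and $0\le i_*\le j$ because $\lambda^{-1}\le H\le n$. Let $\bar f^{(i)}=\bE\bar\beta^{(i)}$ and
\[
\Xi=\lambda^{2r}+\sum_{i\le i_*}\|\bar\beta^{(i)}-\bar f^{(i)}\|_\lambda^2 .
\]
Apply \eqref{scalar} at each $2^{-i}\ge\lambda$. Since $\sum_{i\le i_*}D(2^{-i})\lesssim D$, we get $\bE\Xi\lesssim\lambda^{2r}$. The candidate $\beta'=\bar\beta^{(i_*)}$ has $\E(\beta')\lesssim\Xi$ and $\bE\|\beta'\|_K^2\lesssim1$. So the event $\|\beta'\|_K>n$ contributes $O(n^{-2})$, and we exclude it. It remains to show that the function held after round $i_*$ has error $O(\Xi)$. This is clear if $\beta'$ is accepted.

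\emph{The case of rejection.} The function $\beta$ that is kept is $0$ or some $\bar\beta^{(i)}$ with $i<i_*$. Let $f=-\bar f^{(i_*)}$ or $f=\bar f^{(i)}-\bar f^{(i_*)}$ accordingly. By \eqref{mean}, the coefficient of $\psi_l$ in $f$ is at most $\mu_l^{r-1/2}|g_l|$ in absolute value. Splitting at $\mu_l=\lambda$ gives $\lambda\|f\|_K^2\le\langle f,Af\rangle_K+R^2\lambda^{2r}$. With $y^2=e^2+\Xi$ we have $\langle f,Af\rangle_K\lesssim y^2$, and hence $\|\beta-\beta'\|_\lambda^2\lesssim y^2$.

Let $M=\lambda^{-q}/m$. Since $B\preceq Q\lambda^{-q}(A+\lambda)$ and $\|\bar f^{(i)}\|_2\le R$, we have $d_-\lesssim\sqrt M\,y$ and $d_+\lesssim1+\sqrt M\,y$. Put $\chi=j^2MH/n$. For $m=\infty$ it vanishes. Otherwise $\chi\le j^2\lambda^{p-q}HD/n=o(1)$ by the choice of $n'$. From $M\le H$ and $1/H\le\lambda^{2r}\le y^2$ we get $j^2M^2/n\le\chi$ and $j^2M/n\le\chi y^2$. Also $j^3/n=o(\lambda^{2r})$, because $\lambda^{-2r-s}\le n$. Therefore
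\[
\pen\lesssim\frac j{\sqrt n}\big(\sqrt M\,y+My^2\big)+\frac{j^3}n\big(1+My^2\big)=o(1)\,y^2 .
\]
Rejection and \eqref{mom} give $e^2\le2\E(\beta')+2\pen+e^2/j\le O(\Xi)+o(1)e^2$. Hence $\E(\beta)\le e^2\lesssim\Xi$.
\end{proof}

\section{Bounding the Estimation Error}\label{s:est}

\begin{proof}[Proof of Theorem \ref{t:est}]
Since $\|\beta^*\|_K\le R$, it again suffices to consider one epoch. Under Assumption \ref{a5}, $\beta^*=\sum_i\mu_i^{r-1/2}g_i\psi_i$. For $k>n/2$, \eqref{mean} gives
\[
\|f_{k+1}-\beta^*\|_K^2\le R^2\sup_{\mu>0}\mu^{2r-1}e^{-\mu/\lambda}\lesssim\lambda^{2r-1}.
\]
By convexity, $\bar f$ obeys the same bound. By \eqref{scalar}, $\bE\|\bar\beta-\bar f\|_K^2\le\lambda^{-1}\bE\|\bar\beta-\bar f\|_\lambda^2\lesssim\lambda^{2r-1}$. Adding the two bounds completes the proof.
\end{proof}

\section{Proof of the Lower Bounds}\label{s:low}

\begin{proof}[Proof of Theorem \ref{t:low}]
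Let $\lambda=\Lambda(t)\le1$, so that $HD=t$. We take $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\zeta_l\sim\mathcal N(0,\tau^2)$. All curves will be Gaussian, so Assumption \ref{a3} holds.

\emph{Step 1: a reference covariance.} Put $N=1$ if we are in case (a) and $\lambda^{-1}/m>\lambda^{-s}$. Otherwise put $N=\lceil\lambda^{-s}\rceil$. Let $\I=\{N+1,\dots,2N\}$ and $j_0=\lceil\lambda^{-(1-q)/\alpha}\rceil$. Then $j_0\le N$, since $j_0=1$ in case (a) and $1-q\le s\alpha$ in case (b). For $j\in\I\cup\{j_0\}$ let $c_j=c\lambda j^\alpha$. For the other $j$, let $c_j=0$ in case (a) and $c_j=cj^{\alpha-1/s}$ in case (b).

We have $s(1+\alpha)\le1$ in both cases, and $\alpha-1/s<-1$ in case (b). So a small constant $c>0$ ensures $\sum_jc_j\le1/5$. Moreover,
\begin{equation}\label{cj}
\kappa_jc_j\asymp\lambda\ \ (j\in\I\cup\{j_0\}),\qquad c_{j_0}\asymp\lambda^q,\qquad\min\{1,mc_j\}\lesssim N/D\ \ (j\in\I).
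\end{equation}
For the last bound in case (a), either $D\le2N$, or $N=1$ and $mc_2\lesssim m\lambda\le2/D$. In case (b) it follows from $c_j\asymp N\lambda^p$.

Let $X_0=\sum_j\sqrt{c_j}\,\xi_j\phi_j$ with independent standard normal $\xi_j$. Its operators $A$ and $B$ are diagonal, with entries $\kappa_jc_j$ and $\kappa_j$. In case (a), $\Tr(A^s)\lesssim N\lambda^s\lesssim1$, and Assumption \ref{a4} is automatic. In case (b), $\kappa_jc_j\asymp j^{-1/s}$ for $j\ne j_0$, which together with \eqref{cj} gives Assumption \ref{a2}. Also $\kappa_j\lesssim(\kappa_jc_j)^{1-q}$ for all $j$, because $s\alpha\ge1-q$ and $\kappa_{j_0}\asymp\lambda^{1-q}$. Finally, since $q\le p$,
\[
\sum_j\frac{\kappa_j}{\kappa_jc_j+x}\lesssim\sum_jj^{-\alpha}\min\{j^{1/s},x^{-1}\}+\frac{\lambda^{1-q}}{\lambda^{1-p}x^p}\lesssim x^{-p}\qquad(x>0).
\]
So Assumption \ref{a4} holds as well.

\emph{Step 2: two families.} For a small constant $0<\epsilon\le1/2$, put $h=\epsilon\lambda^r$ and $\delta=\epsilon/\sqrt N$. For $\omega\in\{\pm1\}^{\I}$ let
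\[
S_\omega=\delta\sum_{j\in\I}\omega_j\xi_j,\qquad f_\omega=\delta\sum_{j\in\I}\omega_jc_j^{-1/2}\phi_j .
\]
If $\lambda^{-2r}\ge\lambda^{-q}/m$, we vary the slope:
\[
X=X_0,\qquad\beta^*=hf_\omega,\qquad Y=hS_\omega+\varepsilon .
\]
Otherwise $m<\infty$ and $2r<q\le1$, and we vary the covariance:
\[
X=X_0+\sqrt{c_{j_0}}\,S_\omega\phi_{j_0},\qquad\beta^*=h\big(c_{j_0}^{-1/2}\phi_{j_0}-f_\omega\big),\qquad Y=h\xi_{j_0}+\varepsilon .
\]
Both families satisfy \eqref{model}, and $C(u,u)\le5\sum_jc_j\le1$. Let $C_0$ be the covariance of $X_0$. Since $\bE\langle f,X-X_0\rangle_2^2\le\frac14\bE\langle f,X_0\rangle_2^2$ for all $f$,
\begin{equation}\label{equiv}
\tfrac14L_{C_0}\preceq L_C\preceq\tfrac94L_{C_0}.
\end{equation}
By operator monotonicity, Assumptions \ref{a2} and \ref{a4} persist with a larger $Q$.

In the first family, $\|g^*\|_2^2=h^2\delta^2\sum_{j\in\I}(\kappa_jc_j)^{-2r}\lesssim\epsilon^2$. In the second, $\langle\beta^*,A\beta^*\rangle_K=h^2$, and $\lambda\|\beta^*\|_K^2\lesssim h^2$ by \eqref{cj}. So we may take $g^*$ with
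\[
\|g^*\|_2^2=\langle\beta^*,A^{1-2r}\beta^*\rangle_K\le\lambda^{-2r}\|\beta^*\|_\lambda^2\lesssim\epsilon^2 .
\]
Thus Assumption \ref{a1} holds for small $\epsilon$. If $r>1/2$, only the first family occurs, and Assumption \ref{a5} holds with $\|w^*\|_K=\|g^*\|_2$.

\emph{Step 3: neighbors are close.} Let $\omega,\omega'$ differ only at $j$, and suppose $m<\infty$. Given the locations, $(Z_1,\dots,Z_{2m},Y)$ is centered Gaussian with covariance matrix
\[
\Theta_\omega=\Theta_0+\sum_{i\in\I}(\mathbf v_i+\delta\omega_i\mathbf w)(\mathbf v_i+\delta\omega_i\mathbf w)^\top,\qquad\mathbf v_i=\sqrt{c_i}\,\big(\phi_i(U_1),\dots,\phi_i(U_{2m}),0\big)^\top .
\]
Here $\Theta_0\succeq\min\{\sigma^2,\tau^2\}I$ does not depend on $\omega$. The vector $\mathbf w$ is $(0,\dots,0,h)^\top$ in the first family and $\mathbf v_{j_0}$ in the second. Its squared length is $O(\lambda^{2r})$ and $O(m\lambda^q)$ respectively, so in both cases $\|\Theta_\omega^{-1/2}\mathbf w\|^2\lesssim1/H\le1$. Next, $\|\mathbf v_j\|^2\le4mc_j$ and $\|\Theta_\omega^{-1/2}(\mathbf v_j+\delta\omega_j\mathbf w)\|\le1$. Hence $\|\Theta_\omega^{-1/2}\mathbf v_j\|^2\lesssim\min\{1,mc_j\}$. The same bounds hold for $\omega'$.

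We have $\Theta_\omega-\Theta_{\omega'}=\pm2\delta(\mathbf v_j\mathbf w^\top+\mathbf w\mathbf v_j^\top)$. By \eqref{cj}, the symmetrized Kullback--Leibler divergence for one observation is
\[
\tfrac12\big\|\Theta_\omega^{-1/2}(\Theta_\omega-\Theta_{\omega'})\Theta_{\omega'}^{-1/2}\big\|_{\mathrm{HS}}^2\lesssim\frac{\delta^2\min\{1,mc_j\}}H\lesssim\frac{\epsilon^2}{HD}=\frac{\epsilon^2}t ,
\]
with constants independent of $\epsilon$. For $m=\infty$ the divergence is $2h^2\delta^2/\sigma^2\lesssim\epsilon^2/t$ directly. By Pinsker's inequality, for small $\epsilon$ the two laws of the whole sample are within total variation distance $1/2$.

\emph{Step 4: Assouad's argument.} Draw $\omega$ uniformly. By Step 3, any guess of $\omega_j$ is wrong with probability at least $1/4$. For $j\in\I$, the number $\sqrt{c_j}\langle\beta^*,\phi_j\rangle_2$ equals $h\delta\omega_j$ in the first family and $-h\delta\omega_j$ in the second. So
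\[
\bE\sum_{j\in\I}c_j\langle\hat\beta-\beta^*,\phi_j\rangle_2^2\ge\tfrac14Nh^2\delta^2=\tfrac14\epsilon^4\lambda^{2r}.
\]
The sum is at most $4\E(\hat\beta)$ by \eqref{equiv}, and it is $O(\lambda\|\hat\beta-\beta^*\|_K^2)$ by \eqref{cj}. Both claims follow.
\end{proof}

\appendix
\section{Appendix: A Lemma on the Pilot Sample}

\begin{lem}\label{l:pilot}
In an epoch of Algorithm A with $N>0$, we have $\bP(\Tr(GA)>c_*)\lesssim\lambda^2$.
\end{lem}

\begin{proof}
Here $\gamma=q$. Let $G_0$ be the operator \eqref{G} without the pilot sum, so that $G_0^{-1}\succeq\frac n2(\lambda I+\lambda^qB)$. Let $P$ be the spectral projection of $A$ for $(\lambda,\infty)$. Its rank is at most $2Q\lambda^{-s}$, and $\Tr((I-P)B)\le2\lambda\Tr(B(A+\lambda)^{-1})\le2Q\lambda^{1-p}$. By Ky Fan's principle, the eigenvalues of $B$ after the first $\operatorname{rank}P$ sum to at most $\Tr((I-P)B)$. Therefore
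\begin{equation}\label{G0}
\frac1m\Tr(G_0B)\le\frac{4Q}{nm}\big(\lambda^{-s-q}+\lambda^{-p}\big)\le4Q\frac{HD}n=4Q\eta_0 .
\end{equation}

Let $s'=\min\{s,p\}$, $L=\lceil1/(rs')\rceil$ and $k=\lfloor N/L\rfloor+1$. Then $D/L\le k\le3D\le n\lambda^{2r}$. Take independent copies $(X_i,b_i)$, $i\le k$, of $(X,b)$, and put
\[
G'=\Big(G_0^{-1}+\sum_{i<k}b_i\otimes b_i\Big)^{-1},\qquad\ell=\langle b_k,G'b_k\rangle_K,\qquad T=\sum_{i\le k}b_i\otimes b_i .
\]
The Sherman--Morrison formula gives $\ell/(1+\ell)=\langle b_k,(G_0^{-1}+T)^{-1}b_k\rangle_K$. The map $T\mapsto\Tr(T(T+n\lambda)^{-1})$ is concave and increasing, and $\bE T\preceq k\Sigma$. By exchangeability and Jensen's inequality,
\begin{equation}\label{lev}
\bE\frac\ell{1+\ell}\le\frac1k\bE\,\Tr\big(T(T+n\lambda)^{-1}\big)\le\frac1k\Tr\big(\Sigma(A+n\lambda/k)^{-1}\big)\le\frac{QvD}k\Big(\frac kn\Big)^{s'}\lesssim\lambda^{2rs'}.
\end{equation}

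Now fix $G'$ with $\Tr(G'A)>c_*$. The variable $\xi=\|G'^{1/2}L_KX_k\|_K^2$ has mean $\Tr(G'A)$. It is a sum of squares of linear functionals of $X_k$, so $\bE\xi^2\le\cM(\bE\xi)^2$ by Assumption \ref{a3} and Minkowski's inequality. The Paley--Zygmund inequality gives $\bP(\xi\ge c_*/2)\ge1/(4\cM)=2c_*$. By Lemma \ref{l:noise}, \eqref{G0} and Markov's inequality,
\[
\bP\big(\|G'^{1/2}(b_k-L_KX_k)\|_K^2>c_*/8\big)\le32Qv\eta_0/c_*\le c_* .
\]
So $\sqrt\ell\ge\sqrt{c_*/2}-\sqrt{c_*/8}=\sqrt{c_*/8}$ with conditional probability at least $c_*$. Comparing with \eqref{lev}, we find $\bP(\Tr(G'A)>c_*)\lesssim\lambda^{2rs'}$.

The pilot sample contains $L$ disjoint blocks of size $k-1$. They give $L$ independent copies of $G'$, each of which dominates $G$. Hence $\bP(\Tr(GA)>c_*)\lesssim\lambda^{2rs'L}\le\lambda^2$.
\end{proof}

\end{document}
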